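# Optimal Degree Orders for Vertex Cover List Heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study vertex cover heuristics that list the vertices using only their degrees and then scan the list once, on graphs of maximum degree $\Delta$. For the scanning rule of Avis and Imamura, whose bound was $\sqrt{\Delta}/2+3/2$, we give a randomized order with expected ratio at most $\sqrt{\Delta}/4+9/8+1/\sqrt{\Delta}$. This is within $3/\sqrt{\Delta}$ of the best possible for that rule. For the rule of Delbot and Laforest, a uniformly random order was known to give expected ratio 2. We give an order with expected ratio $2-(2-o(1))\ln\Delta/\Delta$ as $\Delta\to\infty$, and show that the coefficient of $\ln\Delta/\Delta$ is optimal for that rule. We also find the exact worst-case ratios of both rules on lists sorted by non-increasing degree.

Keywords: vertex cover, approximation algorithm, list heuristic, random order

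## 1 Introduction

A *vertex cover* of a graph is a set of vertices that meets every edge, and finding a smallest one is NP-hard. A maximal matching yields a cover within a factor two of optimal, and semidefinite programming does somewhat better when the maximum degree $\Delta$ is bounded [2]. *List heuristics* are much more restricted. They arrange the vertices in a list on the basis of the degrees alone, and then accept or reject each vertex in a single scan.

Avis and Imamura [1] analyzed the rule now called ListLeft, which accepts a vertex if it meets an uncovered edge. They proved a ratio of at most $\sqrt{\Delta}/2+3/2$ for non-increasing degrees, and a lower bound of $\sqrt{\Delta}/2$ for every fixed ordering of the degree sequence. Delbot and Laforest [3] studied ListRight, which scans the list backwards, never does worse, and has the same guarantee. For ListRight on a uniformly random list, Birmelé, Delbot and Laforest [4] showed that the expected ratio is below 2 on each graph. Veldt [5] gave a primal-dual proof of the factor 2 and extended it to weighted graphs. Stars show that the uniform list cannot guarantee less than $2-2/(\Delta+1)$.

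In this paper we improve the guarantees for both rules by using random lists that are biased by degree. For ListLeft we obtain expected ratio at most
$$\frac{\sqrt{\Delta}}{4}+\frac98+\frac1{\sqrt{\Delta}} .$$
This is smaller than the bound of [1] for every $\Delta\ge2$, and it halves the leading constant. For ListRight and $\Delta\ge3$ we obtain expected ratio at most
$$2-\frac{2\ln\Delta-12\ln\ln\Delta-15}{\Delta},$$
which beats the uniform list for sufficiently large $\Delta$. No order computed from the degrees, randomized or not, can improve the first bound by more than $3/\sqrt{\Delta}$, or the second by more than $O(\ln\ln\Delta/\Delta)$.

We also settle the sorted list itself. With worst-case ties, we compute its ratio exactly for each $\Delta\ge2$. Up to $O(1/\sqrt{\Delta})$, the values are $\sqrt{\Delta}/2+1$ for ListLeft and $\sqrt{\Delta}/2+3/4$ for ListRight.

## 2 Preliminaries

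Let $G=(V,E)$ be a simple graph of maximum degree $\Delta\ge2$. We write $d_v$ for the degree of $v$ and $N(v)$ for its set of neighbors. Neither rule selects an isolated vertex, so we assume that there are none. Throughout, $C$ is a minimum vertex cover, $Opt=|C|$ and $I=V\setminus C$. All neighbors of a vertex of $I$ lie in $C$, so
$$\sum_{u\in I}d_u\le\sum_{v\in C}d_v. \tag{1}$$

*ListLeft* scans a list from left to right and selects a vertex if it meets an edge that is not yet covered. A vertex with a neighbor to its right is certainly selected. If all neighbors of a vertex lie to its left, they have therefore all been selected. This gives the following.

**Fact 1.** *ListLeft selects exactly the vertices that have a neighbor to their right.*

*ListRight* scans from right to left and selects a vertex if some neighbor has already been scanned and was not selected. The unselected vertices form a maximal independent set, which we call the *greedy set*.

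A *degree order* is a procedure, deterministic or randomized, that receives the labels and degrees of the vertices, and nothing else about $G$, and returns a list. Its *ratio* under a given rule is the supremum, over labeled graphs of maximum degree $\Delta$, of the expected size of the cover divided by $Opt$.

Our randomized orders have the following form. Each vertex $v$ gets a *rate* $r_v\ge0$ and an independent exponential *clock* $\tau_v$ of that rate, with $\tau_v=\infty$ if $r_v=0$. The vertices are listed by non-increasing clock. Ties between clocks are always broken by label. If $r_v>0$, then $v$ is to the right of all its neighbors with probability
$$\frac{r_v}{r_v+\sum_{w\in N(v)}r_w}. \tag{2}$$
Boppana, Halldórsson and Rawitz [6] use the same sampling scheme to approximate weighted independent sets.

The analysis of ListLeft will need one inequality.

**Lemma 2.** *Let $\lambda=\sqrt{\Delta}/4+1/8+1/\sqrt{\Delta}$. Then $\lambda\geq 1$, and for $1\le d\le\Delta$,*
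$$\left(\sqrt{\frac1d-\frac1\Delta}+\sqrt{\frac d\Delta}\right)^2\ge\frac1\lambda .$$

*Proof.* The inequality of arithmetic and geometric means gives $\lambda\ge9/8$.

Suppose first that $\Delta\le8$, and put $w=\sqrt{d/\Delta}$. Then $\Delta w^2(1-w)\le2w\le1+w$. Hence $1/d-1/\Delta=(1-w^2)/(\Delta w^2)\ge(1-w)^2$, and the left side is at least 1.

For $\Delta>8$, let $g>2$ solve $g^2+g+2=\Delta$. We claim that
$$\sqrt{\Delta-d}\ge2\sqrt{gd}-d .$$
This is trivial if $d\ge4g$. Otherwise write $\sqrt d=\sqrt g+z$, where $z^2\le g$. Then $2\sqrt{gd}-d=g-z^2$, and $z^4\le gz^2$ gives
$$(g-z^2)^2+d\le g^2+g-(g-1)z^2+2\sqrt g\,z\le g^2+g+\frac g{g-1}\le\Delta ,$$
which proves the claim.

The left side of the lemma equals $(\sqrt{\Delta-d}+d)^2/(d\Delta)$, so it is at least $4g/\Delta$. Since $g+1/2\le\sqrt\Delta\le2g$,
$$\frac{\Delta}{4g}=\frac{g+1/2}{4}+\frac18+\frac1{2g}\le\lambda. \qquad\square$$

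## 3 Upper Bounds for the List Decreasing Heuristics

In this section the list is sorted by non-increasing degree, with arbitrary ties. Define
$$\alpha(\Delta)=\max_{1\le k<\Delta}\frac{k\Delta}{\Delta+k^2-1},\qquad \beta(\Delta)=\max_{1\le k<\Delta}\frac{k(\Delta-1)}{\Delta-1+k^2+k},$$
where $k$ is an integer. Both maxima occur next to $k=\sqrt{\Delta-1}$, which gives
$$\alpha(\Delta)=\frac{\sqrt\Delta}2+O(\Delta^{-1/2}),\qquad \beta(\Delta)=\frac{\sqrt\Delta}2-\frac14+O(\Delta^{-1/2}).$$

We charge each selected vertex of $I$ to a neighbor in $C$ of no larger degree. A vertex that is charged many times forces many edges to leave $I$, and the rest of $C$ has to absorb them.

**Theorem 3.** *On any list with non-increasing degrees, ListLeft has ratio at most $1+\alpha(\Delta)$ and ListRight has ratio at most $1+\beta(\Delta)$.*

*Proof.* For each selected $u\in I$, choose a neighbor $\phi(u)\in C$ to its right. For ListRight, choose an unselected one. For $v\in C$, let $k_v=|\phi^{-1}(v)|$, and put $j_v=k_v$ if $v$ is selected and $j_v=k_v-1$ otherwise. The cover has size $Opt+\sum_{v\in C}j_v$.

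Let $e_v$ be the number of selected neighbors of $v$ in $I$, and put $h_v=k_vd_v-e_v\ge(k_v-1)d_v$. The sum of the $e_v$ is the total degree of the selected vertices of $I$. Since $d_{\phi(u)}\le d_u$, we get $\sum_{v\in C}h_v\le0$. It therefore suffices to show, for each $v\in C$, that
$$j_v\le\alpha(\Delta)\Big(1+\frac{h_v}{\Delta}\Big)\ \text{ for ListLeft},\qquad j_v\le\beta(\Delta)\Big(1+\frac{h_v}{\Delta-1}\Big)\ \text{ for ListRight}.$$

Consider ListLeft. If $j_v\le0$, the inequality follows from $h_v\ge-\Delta$. Suppose that $j_v\ge1$. A selected vertex has a neighbor to its right, and that neighbor is not charged to it. So $d_v\ge j_v+1$, whether or not $v$ is selected. As $k_v\ge j_v$, we have $h_v\ge j_v^2-1$, and the definition of $\alpha$ applies.

Consider ListRight. If $j_v\ge1$, then $v$ is unselected and $d_v\ge k_v=j_v+1$. So $h_v\ge j_v^2+j_v$, and the definition of $\beta$ applies. If $j_v=0$, then either $k_v=1$ and $h_v\ge0$, or $v$ is selected. In the latter case $v$ has an unselected neighbor, so $h_v\ge-(\Delta-1)$. Finally, if $j_v=-1$, the inequality follows from $h_v\ge-\Delta$ and $\beta(\Delta)\le\Delta-1$. $\square$

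## 4 An Upper Bound for Randomized ListLeft

Let $\mathcal A_L$ be ListLeft with the rates
$$r_v=\frac1{d_v}-\frac1\Delta .$$
Vertices of degree $\Delta$ come first, and the others tend to appear by decreasing degree. In the bad examples of [1], most vertices are selected because of a single neighbor of nearly the same degree. The clocks make such a comparison roughly a coin toss. Subtracting $1/\Delta$ keeps the many neighbors of very high degree from interfering.

**Theorem 4.** *The expected ratio of $\mathcal A_L$ is at most $\sqrt\Delta/4+9/8+1/\sqrt\Delta$.*

*Proof.* Let $\lambda$ be as in Lemma 2. We show that every $u\in I$ satisfies
$$\Pr(u\text{ is selected})\le\lambda\sum_{v\in N(u)}\frac1{d_v}. \tag{3}$$
If $d_u=\Delta$, the right side is at least 1. Otherwise $r_u>0$. Put $S=\sum_{v\in N(u)}r_v$ and $x=d_u/\Delta$, so that the sum in (3) equals $S+x$. By Fact 1 and (2), the left side of (3) is $S/(S+r_u)$. Now $S^2+r_ux\ge2S\sqrt{r_ux}$, so Lemma 2 gives
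$$(S+r_u)(S+x)\ge S\left(\sqrt{r_u}+\sqrt x\right)^2\ge\frac S\lambda .$$
This proves (3).

When (3) is summed over $I$, each $v\in C$ contributes $1/d_v$ at most $d_v$ times. Thus at most $\lambda\,Opt$ vertices of $I$ are selected in expectation, in addition to at most $Opt$ vertices of $C$. $\square$

## 5 An Upper Bound for Randomized ListRight

In this section $\Delta\ge3$. Put $\ell=\ln\Delta$, $\eta=1/\ell$ and $\kappa=\eta/\Delta$. Let $\mathcal A_R$ be ListRight with the rates
$$r_v=1-\kappa d_v\in[1-\eta,\,1].$$
It scans the vertices by increasing clock, and we think of $\tau_v$ as the time at which $v$ is scanned. Weigt [7] studied degree-dependent random choices for vertex cover on random graphs, with the degrees updated at each step. Our rates are fixed in advance.

We measure the saving over the factor two. Every vertex of $C$ in the greedy set contributes to this saving. Because the rates are linear in the degree, every vertex of $I$ in the greedy set also contributes, in proportion to its degree. A correlation inequality will show that the two contributions cannot both be small.

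Let $G_0$ be the bipartite graph obtained from $G$ by deleting the edges inside $C$. Let $M$ and $M_0$ be the greedy sets of $G$ and $G_0$ for the same clocks, with rates computed in $G$.

The following terms apply in either graph. A vertex outside the greedy set is *blocked* by its first scanned neighbor in that set, at the time that neighbor is scanned. A vertex $w$ is *live* at time $t$ if $\tau_w>t$ and $w$ has not been blocked by time $t$. The symmetry in the next lemma, for $t=\infty$, is the basis of Veldt's analysis [5].

**Lemma 5.** *In either graph, for every vertex $v$, every edge $uv$ and every $t\in[0,\infty]$,*
$$\Pr(v\text{ joins the greedy set by time }t)=r_v\int_0^t\Pr(v\text{ is live at }s)\,ds,$$
$$r_u\Pr(v\text{ blocks }u\text{ by time }t)=r_v\Pr(u\text{ blocks }v\text{ by time }t).$$

*Proof.* The clocks are memoryless, so given the past, a live vertex $v$ is scanned at rate $r_v$. It joins the greedy set exactly when it is live just before being scanned. It blocks $u$ exactly when both are live at that moment. This gives the first identity, and shows that both sides of the second equal $r_ur_v\int_0^t\Pr(u\text{ and }v\text{ are live at }s)\,ds$. $\square$

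Penrose and Sudbury [8] used monotonicity in the clocks, together with Harris's inequality, to study the greedy set of a bipartite graph. We need a version that also allows edges inside $C$.

**Lemma 6.** *Let $\tau'$ be clocks with $\tau'_v\ge\tau_v$ on $C$ and $\tau'_u\le\tau_u$ on $I$. Let $M'$ be the greedy set of $G$ or of $G_0$ for $\tau'$. Then $M'\cap C\subseteq M_0$ and $M_0\cap I\subseteq M'$.*

*Proof.* Suppose not, and take the offending vertex that is scanned first under $\tau'$.

If it is $v\in C\cap M'\setminus M_0$, then $v$ has a neighbor $u\in I\cap M_0$ that is scanned before it under $\tau$, and hence under $\tau'$. Since $v\in M'$, we have $u\notin M'$, so $u$ is an earlier offender.

If it is $u\in I\cap M_0\setminus M'$, then $u$ has a neighbor $v\in C\cap M'$ that is scanned before it under $\tau'$. The edge $uv$ lies in $G_0$, so $v\notin M_0$, and $v$ is an earlier offender. $\square$

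Let $\Gamma=2\,Opt-\mathbb E|V\setminus M|$ be the saving. We bound it in terms of the following quantities of $G_0$:
$$q_w=\Pr(w\in M_0),\qquad x_v=\Pr(v\in M_0,\ \tau_v\le\eta),$$
$$Q=\sum_{v\in C}q_v,\qquad X=\sum_{v\in C}x_v,\qquad Z=\sum_{u\in I}d_uq_u .$$

**Lemma 7.** *We have $\Gamma\ge(2-\eta)X+\kappa Z$ and $\Gamma\ge(1-\eta)Q$. Moreover $\Gamma\ge(1-\eta)Opt/(\Delta+1)$.*

*Proof.* For $S\subseteq V$ let
$$B(S,t)=\sum_{w\in S}r_w\Pr(w\text{ is blocked in }G\text{ by time }t),$$
and define $B_0(S,t)$ in the same way for $G_0$. Let
$$K=\sum_{v\in C}r_v\Pr(\text{a vertex of }C\text{ blocks }v\text{ in }G).$$
Summing the second identity of Lemma 5 over the edges between $C$ and $I$ gives
$$B_0(C,t)=B_0(I,t),\qquad B(C,t)\le B(I,t)+K, \tag{4}$$
and the inequality is an equality for $t=\infty$.

Put $p_w=\Pr(w\notin M)$ and $P=\mathbb E|M\cap C|$. Lemma 6 with $\tau'=\tau$ shows that $p_u\le1-q_u$ on $I$. Using $1=r_u+\kappa d_u$, we obtain
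$$\sum_{u\in I}p_u=B(I,\infty)+\kappa\sum_{u\in I}d_up_u\le B(C,\infty)-K+\kappa\sum_{u\in I}d_u-\kappa Z.$$
Also
$$B(C,\infty)=\sum_{v\in C}r_v-\sum_{v\in C}r_v(1-p_v)\le Opt-\kappa\sum_{v\in C}d_v-(1-\eta)P.$$
The expected size of the cover is $Opt-P+\sum_{u\in I}p_u$. Hence, by (1),
$$\Gamma\ge(2-\eta)P+K+\kappa Z. \tag{5}$$
By (2), $P\ge(1-\eta)Opt/(\Delta+1)$, which proves the last assertion.

We now compare the two graphs. By Lemma 6, a vertex of $I$ that is blocked by time $t$ in $G$ is blocked by time $t$ in $G_0$. So $B(I,t)\le B_0(I,t)$. Likewise, a vertex of $C$ that is blocked by time $t$ in $G_0$ is blocked by time $t$ in $G$. Together with (4), this gives
$$\sum_{v\in C}r_v\Pr(v\text{ is blocked by time }t\text{ in }G\text{ but not in }G_0)=B(C,t)-B_0(C,t)\le K. \tag{6}$$

For $t=\infty$ the event in (6) is $v\in M_0\setminus M$, so $(1-\eta)(Q-P)\le K$. Substituting in (5) gives $\Gamma\ge(1-\eta)Q$.

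For finite $t$, the event in (6) occurs whenever $v$ is live at time $t$ in $G_0$ but not in $G$. Integrating over $0\le t\le\eta$ and using the first identity of Lemma 5, we get $X\le P+\eta K$. Since $\eta(2-\eta)\le1$, (5) gives $\Gamma\ge(2-\eta)X+\kappa Z$. $\square$

We use Harris's inequality [9] in the following form. Let finitely many events be determined by independent real random variables. If all the events are increasing in one fixed subset of the variables and decreasing in the others, then the probability of their intersection is at least the product of their probabilities.

**Theorem 8.** *For $\Delta\ge3$, the expected ratio of $\mathcal A_R$ is less than 2, and it is at most*
$$2-\frac{2\ln\Delta-12\ln\ln\Delta-15}{\Delta}.$$

*Proof.* The first statement follows from the last assertion of Lemma 7. For the second, put $A=2\ell-12\ln\ell-15$. We must show that $\Gamma\ge A\cdot Opt/\Delta$.

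We may assume that $A>0$. Then $\ell>7.5$, so $\eta<1/7$ and $4\ell^2\le\Delta$. We may also assume that $\Gamma\le2\ell\,Opt/\Delta$. Lemma 7 then gives
$$Q\le\frac{4\ell\,Opt}{\Delta}\le\eta\,Opt,\qquad Z\le2\ell^2\,Opt. \tag{7}$$

Fix $u\in I$ and put $X_u=\sum_{v\in N(u)}x_v$. Consider the event $\tau_u\le\eta$ and, for each $v\in N(u)$, the event that $v$ has not joined $M_0$ by time $\eta$. If all these events occur, then $u\in M_0$. By Lemma 6, each of them is preserved when clocks in $C$ are increased and clocks in $I$ are decreased. Harris's inequality gives
$$q_u\ge(1-e^{-r_u\eta})\prod_{v\in N(u)}(1-x_v)\ge\frac\eta2\exp\Big(-\frac{X_u}{1-\eta}\Big). \tag{8}$$
Here we used $x_v\le\eta$ and $1-x\ge e^{-x/(1-x)}$.

Let $T=(1-\eta)(\ell-6\ln\ell)$, which is positive since $A>0$. Let $I_1$ be the set of $u\in I$ with $X_u\ge T$, and let $I_2=I\setminus I_1$. By (8), every $u\in I_2$ has $q_u\ge\ell^5/(2\Delta)$. So by (7), the number $m_2$ of edges meeting $I_2$ satisfies
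$$m_2\le\frac{2\Delta Z}{\ell^5}\le\frac{4\Delta\,Opt}{\ell^3}. \tag{9}$$

To show that $I_1$ is large, we use Veldt's fractional matching in $G_0$. Give each edge $uv$ of $G_0$ the weight
$$y_{uv}=r_u\Pr(v\text{ blocks }u\text{ in }G_0),$$
which is symmetric by Lemma 5. The weights at a vertex $w$ add up to $r_w(1-q_w)\le1$. Summing over $C$, the total weight is at least $(1-\eta)Opt-Q\ge(1-2\eta)Opt$.

The edges meeting $I_1$ have weight at most $|I_1|$. For $v\in C$, let $n_v$ be its number of neighbors in $I_2$. Each edge at $v$ has weight at most $q_v$. Hence, by the Cauchy–Schwarz inequality, (7) and (9), the edges meeting $I_2$ have weight at most
$$\sum_{v\in C}\min(1,q_vn_v)\le\sum_{v\in C}\sqrt{q_vn_v}\le\sqrt{Qm_2}\le4\eta\,Opt .$$
It follows that $|I_1|\ge(1-6\eta)Opt$.

Finally, $T|I_1|\le\sum_{u\in I}X_u\le\Delta X$, so Lemma 7 gives
$$\frac{\Delta\,\Gamma}{Opt}\ge(2-\eta)(1-\eta)(1-6\eta)(\ell-6\ln\ell)\ge(2-15\eta)(\ell-6\ln\ell)\ge A. \qquad\square$$

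## 6 Lower Bounds for List Heuristics

We now show that Theorem 3 is exact, and that Theorems 4 and 8 cannot be improved beyond their lower order terms.

Permuting the labels among vertices of equal degree does not change the input of a degree order. Against a deterministic order, we can therefore prescribe the sequence in which each degree class appears. Against a randomized order, we permute the labels within each class uniformly at random. The distribution of the list is then invariant under permutations of vertices of equal degree, and some fixed labeling is at least as bad as the average.

Two of our examples use a variant $H(d,c)$ of the graph in [1]. Arrange a set $U$ of $dc$ vertices in $d$ rows and $c$ columns. For each row, add $d-1$ vertices joined to the whole row, and call the set of all these vertices $V_1$. For each column, add one vertex joined to the whole column, and call the set of these vertices $V_2$. The vertices of $U\cup V_2$ have degree $d$, and those of $V_1$ have degree $c$. The set $V_1\cup V_2$ is a cover of size $d(d-1)+c$.

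**Theorem 9.**

*(a) For $\Delta\ge2$, ListRight has ratio at least $1+\beta(\Delta)$ with every deterministic degree order.*

*(b) For $\Delta\ge2$, ListLeft has ratio at least $1+\alpha(\Delta)$ with every deterministic non-increasing degree order. For $\Delta\ge4$, it has ratio at least $1+\alpha(\Delta-1)$ with every deterministic degree order.*

*(c) For $\Delta\ge4$, ListLeft has ratio at least $\sqrt\Delta/4+9/8-2/\sqrt\Delta$ with every degree order.*

*(d) For $\Delta\ge3$, ListRight has ratio at least $2-2\ln(\Delta-1)/(\Delta-2)$ with every degree order.*

*Proof.* (a) Let $k$ attain $\beta(\Delta)$ and put $d=k+1$. Take $H(d,\Delta-1)$ and attach a leaf to each vertex of $V_1$. The maximum degree is $\Delta$, and $V_1\cup V_2$ is still a cover. Label the graph so that $V_2$ lies to the right of $U$. No vertex of $V_2$ is selected, so all of $U$ is. The pendant edges need $d(d-1)$ further vertices. The ratio is at least
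$$\frac{d(\Delta-1)+d(d-1)}{\Delta-1+d(d-1)}=1+\beta(\Delta).$$

(b) Let $k$ attain $\alpha(\Delta)$ and put $d=k+1$. For $\Delta\ge3$ we may take $k\ge2$, since $2\Delta/(\Delta+3)\ge1$. Let $b$ be a large multiple of $\Delta$. Take vertices $v_1,\dots,v_b$ and disjoint sets $U_1,\dots,U_b$ of size $k$. Join $v_i$ to all of $U_i$ and to one vertex of $U_{i+1}$, with indices modulo $b$. Each $v_i$ now has degree $d$.

To reach degree $d$, the vertices of the sets $U_i$ need $b(k^2-1)$ more edges in total, and at most $k$ each. Add a set $W$ of $a=b(k^2-1)/\Delta$ vertices. Supply the missing edges vertex by vertex, taking their other ends from $W$ in cyclic order. If $k\ge2$, then $a\ge k$, so the graph is simple and each vertex of $W$ has degree $\Delta$. If $\Delta=2$, the graph is a cycle. In both cases $Opt\le a+b$.

The list $W,U_1,v_1,\dots,U_b,v_b$ has non-increasing degrees, and by Fact 1 every vertex except $v_b$ is selected. The ratio is at least
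$$\frac{a+b(k+1)-1}{a+b},$$
which tends to $1+\alpha(\Delta)$ as $b\to\infty$.

For an arbitrary deterministic order, build this graph for $\Delta-1$ and attach a leaf to each vertex of $W$. Label it so that the vertices of degree $d$ appear in the sequence $U_1,v_1,\dots,U_b,v_b$. All of them except possibly $v_b$ are selected, and the pendant edges need $a$ further vertices. The same count gives $1+\alpha(\Delta-1)$.

(c) Put $s=\sqrt\Delta$ and $d=\lceil s\rceil$, so that $2\le d<\Delta$ and $d-1\le\Delta/2$. Take $H(d,\Delta)$ with random labels. Let $\theta$ be the probability that a given vertex of $V_1$ lies to the right of two given vertices of degree $d$. By symmetry, $\theta$ does not depend on the choice of these vertices.

By Fact 1, a vertex of $V_1$ is selected with probability at least $1-\theta$, and a vertex of $V_2$ with probability $d/(d+1)$. Let $u\in U$ have neighbors $v\in V_2$ and $z\in V_1$. Then $u$ is selected if it lies to the left of $v$, and also if $v,u,z$ appear in that order. These disjoint events have probabilities $1/2$ and $\theta/2$.

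Put $D=\Delta+d(d-1)\ge Opt$. The expected size of the cover is at least
$$d\Delta\,\frac{1+\theta}2+d(d-1)(1-\theta)+\frac{\Delta d}{d+1}\ \ge\ D+\frac{d\Delta}2-\frac\Delta{d+1}.$$
Since $D/d=2s-1+(d-s)^2/d\le2s-1+1/s$, the ratio is at least
$$1+\frac{s^2}{4s-2+2/s}-\frac1s\ \ge\ 1+\frac s4\Big(1+\frac1{2s}-\frac1{2s^2}\Big)-\frac1s\ \ge\ \frac s4+\frac98-\frac2s .$$

(d) On a regular graph with random labels, every degree order produces a uniformly random list. We use a theorem of Lauer and Wormald [10], in the form given by Gamarnik and Goldberg [11, Corollary 3]. For fixed $\Delta\ge3$, and $\Delta$-regular graphs whose girth tends to infinity, the expected fraction of vertices in the greedy set of a uniformly random list tends to
$$\frac{1-(\Delta-1)^{-2/(\Delta-2)}}2 .$$
Regular graphs of every degree and arbitrarily large girth exist [12], and passing to the bipartite double cover does not reduce the girth. In a bipartite graph $Opt\le|V|/2$. The ratio is therefore at least
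$$1+(\Delta-1)^{-2/(\Delta-2)}\ \ge\ 2-\frac{2\ln(\Delta-1)}{\Delta-2}. \qquad\square$$

## References

[1] D. Avis and T. Imamura. A list heuristic for vertex cover. *Operations Research Letters*, 35:201–204, 2007.

[2] E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. *SIAM Journal on Computing*, 31:1608–1623, 2002.

[3] F. Delbot and C. Laforest. A better list heuristic for vertex cover. *Information Processing Letters*, 107:125–127, 2008.

[4] E. Birmelé, F. Delbot and C. Laforest. Mean analysis of an online algorithm for the vertex cover problem. *Information Processing Letters*, 109:436–439, 2009.

[5] N. Veldt. Growing a random maximal independent set produces a 2-approximate vertex cover. arXiv:2209.04673, 2022.

[6] R.B. Boppana, M.M. Halldórsson and D. Rawitz. Simple and local independent set approximation. arXiv:1803.00786, 2018.

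[7] M. Weigt. Dynamics of heuristic optimization algorithms on random graphs. *European Physical Journal B*, 28:369–381, 2002.

[8] M.D. Penrose and A. Sudbury. Exact and approximate results for deposition and annihilation processes on graphs. *Annals of Applied Probability*, 15:853–889, 2005.

[9] T.E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[10] J. Lauer and N. Wormald. Large independent sets in regular graphs of large girth. *Journal of Combinatorial Theory, Series B*, 97:999–1009, 2007.

[11] D. Gamarnik and D.A. Goldberg. Randomized greedy algorithms for independent sets and matchings in regular graphs: exact results and finite girth corrections. arXiv:0807.1277, 2008.

[12] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg*, 12:251–257, 1963.
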